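\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1}}
\newcommand{\eop}{\hfill$\square$\par}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Computing in the Learning Channel:\\ Lower Bounds for Random Backpropagation\\ in Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random backpropagation (RBP), or feedback alignment, trains a network by sending errors through fixed random weights. Baldi, Sadowski, and Lu proved that it converges in several linear architectures and showed how to calculate the limit. We show that, for deep linear networks, such results cannot be made efficient. In a chain of depth $L$, the weights can stay in $[-1,1]$ and visit all $2^L$ orthants before converging, which attains their degree bound $2^L-1$. With bounded width and two training examples, it is PSPACE-hard to determine the sign of the trained network's prediction on a test input. With polynomial width and polynomially many examples, hardness persists when the feedback is Gaussian and is drawn after the data and the initial weights have been fixed. With probability exponentially close to one, the prediction then changes sign exponentially many times and settles on the truth value of a given quantified Boolean formula. From the same initial weights, backpropagation converges to nearly the minimum-norm interpolant. All the results concern the continuous-time learning equations with worst-case initial weights.
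\end{abstract}

\section{Introduction}

Backpropagation (BP) needs a feedback pathway that carries an up-to-date copy of the forward weights, which is difficult to arrange in a physical system. Fixed random feedback often works nearly as well \cite{lillicrap}, even when it skips directly from the output to each hidden layer \cite{nokland,bsl}. To explain this, Baldi, Sadowski, and Lu \cite{bsl} studied the differential equations of RBP in linear networks. For a chain of $L$ weights, their Theorem 4 proves convergence to a global minimum from every initial condition, and locates the limit through a polynomial equation of degree $2^L-1$. They solve the architecture with one input, one wide hidden layer, and one output in the same way, and leave deep and wide networks open. Our goal is to find out how far one can go in calculating what RBP learns.

Later analyses give convergence rates when the equations decouple into chains \cite{girotti}, convergence in very wide two-layer networks \cite{song}, and descriptions of alignment and of its conservation laws \cite{refinetti,robertson}. On the negative side, RBP can learn minor components first \cite{girotti} and has suboptimal fixed points in low-rank factorization \cite{garg}. Gradient descent itself can be exponentially slow in a chain because its gradients vanish \cite{shamir}. We know of no earlier hardness result for the outcome of RBP.

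Outside the study of RBP, the closest work is that of \v{S}\'{\i}ma and Orponen \cite{sima}, who simulate polynomial space in continuous-time symmetric Hopfield networks. The simplex method \cite{klee,simplex} and online gradient descent \cite{ogd} can also encode hard computations, and stationary points of planar functions given by circuits can be hard to find \cite{cls}. These constructions choose the couplings, the objective, or the stream of examples. Here the network is linear, the training inputs are orthonormal, the targets are 0 or 1, and learning is in batch mode. In our last construction, moreover, the coefficients of the learning rule are random and unknown.

We first show that RBP with one output follows the gradient of a hidden polynomial, and hence converges (Theorem 1). We then make this polynomial oscillate in a chain (Theorem 2), program it through a known channel (Theorem 3), and program it through an unknown Gaussian channel (Theorem 4). Theorem 5 shows that BP behaves simply on the last family of examples.

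\section{Setting, Notations, and the Prediction Problem}

\subsection{The Learning Equations}

We consider a fully connected linear architecture ${\cal A}[N_0,N_1,\ldots,N_{L-1},1]$ with forward matrices $A_1,\ldots,A_L$ and initial values $W_l=A_l(0)$. It computes the row vector $P=A_L\cdots A_1$, and the error is quadratic. Let $\Sigma_{II}=\sum II^\top$ and $\Sigma_{TI}=\sum TI^\top$, with sums over the input-target pairs $(I,T)$. Using averages would only rescale time. The learning equations of \cite[Section 7.7]{bsl} are
\begin{equation}\label{rbp}
\frac{dA_l}{dt}=c_l\,(\Sigma_{TI}-P\Sigma_{II})\,A_1^\top\cdots A_{l-1}^\top ,\qquad c_L=1 .
\end{equation}
The fixed vectors $c_l\in\R^{N_l}$ form the \emph{learning channel}. In RBP, $c_l=B_lc_{l+1}$ for fixed backward matrices $B_l$. In skipped RBP (SRBP, or direct feedback alignment), the $c_l$ are themselves the backward weights. If the hidden layers have size $N$ and the backward weights are independent ${\cal N}(0,1/N)$ variables, we call the channel \emph{Gaussian}, in either case.

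\subsection{The Prediction Problem}

Let $e_0,\ldots,e_{N_0-1}$ be the standard basis. In the hardness results, the training examples are $(e_i,T_i)$ for $i\ge1$, with $T_i\in\{0,1\}$, and $e_0$ is a test input. We write $P_i=Pe_i$. The problem is to find the sign of $\lim_{t\to\infty}P_0(t)$.

We reduce from the PSPACE-complete problem \cite{sm} of evaluating
\[
\Psi=Q_nb_n\cdots Q_1b_1\;\psi(b_1,\ldots,b_n),
\]
where each $Q_k$ is a quantifier and $\psi$ is in 3-conjunctive normal form. After adding dummy variables, we may assume that $n$ is large and exceeds the number of clauses. A network \emph{decides} $\Psi$ if $\lim P_0\ge1/2$ when $\Psi$ is true, and $\lim P_0\le-1/2$ when $\Psi$ is false.

\section{Mathematical Analysis}

\subsection{General Considerations}

In a chain, each weight is a quadratic function of the preceding one \cite{bsl}. This elimination extends to all widths if the state variable is the integrated error, a quantity also used in \cite{lillicrap,refinetti}. For $s\in\R^{N_0}$, define
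\begin{equation}\label{rec}
u_0=s,\qquad u_l=W_lu_{l-1}+\tfrac12\,c_l\,u_{l-1}^\top u_{l-1},\qquad \Phi(s)=u_L .
\end{equation}

\head{Theorem 1:} The solution of Equation \ref{rbp} is $A_l=W_l+c_lu_{l-1}(s)^\top$, with $P=\nabla\Phi(s)^\top$, where
\begin{equation}\label{red}
\frac{ds}{dt}=\Sigma_{TI}^\top-\Sigma_{II}\nabla\Phi(s),\qquad s(0)=0 .
\end{equation}
If no $c_l$ is zero, the weights converge to a global minimum of the error.

\head{Proof:} Define $A_l$ by the stated formula. It is the Jacobian of $u_l$ with respect to $u_{l-1}$, so $\partial u_l/\partial s=A_l\cdots A_1$. Hence $P=\nabla\Phi^\top$ and $\dot A_l=c_l(A_{l-1}\cdots A_1\dot s)^\top$, which is Equation \ref{rbp}.

Choose $w$ solving the normal equations $\Sigma_{II}w=\Sigma_{TI}^\top$, and let $V=\Phi-w^\top s$. By induction, the highest-degree part of $u_l$ is a positive multiple of $c_l\|s\|^{2^l}$, so $V$ tends to $+\infty$ at infinity. Write $s=\Sigma_{II}^{1/2}\hat s$ with $\hat s$ in the range of $\Sigma_{II}$. Then $\hat s$ follows the gradient flow of the polynomial $V(\Sigma_{II}^{1/2}\hat s)$ and is bounded. A bounded trajectory of an analytic gradient flow converges to a critical point \cite{loj}. At the limit $P\Sigma_{II}=\Sigma_{TI}$, so the error is minimal. \eop

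Thus all the networks below converge and fit their training sets. The questions are which path they follow and which solution they select.

\subsection{The Linear Chain: ${\cal A}[1,\ldots,1]$}

{\bf Derivation of the System:} Take $L\ge2$, the single example $I=T=1$, and RBP with every backward weight equal to $1/4$. With scalar weights $a_l$, the equations are
\begin{equation}\label{chain}
\dot a_l=4^{\,l-L}a_1\cdots a_{l-1}(1-P),\qquad P=a_1\cdots a_L .
\end{equation}

\head{Theorem 2:} From $(-1,1,\ldots,1)$, the solution of Equation \ref{chain} stays in $[-1,1]^L$, visits each of the $2^L$ open orthants exactly once, and converges to $(1,\ldots,1)$. The product $P$ changes sign $2^L-1$ times, the maximum for any chain with a non-zero channel. The error $(1-P)^2/2$ is at least $1/8$ until the last orthant is reached. From $(0,-1,1,\ldots,1)$, the solution follows the second half of this path, along which $a_L$ has total variation $2^{L-1}$.

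\head{Proof:} Since $\dot a_{l+1}=4a_l\dot a_l$, the Chebyshev relation $a_{l+1}=2a_l^2-1$, true initially, holds at all times. While $|a_1|\le1$, we can write
\[
a_l=\cos(2^{l-1}\phi),\qquad P=\frac{\sin(2^L\phi)}{2^L\sin\phi}.
\]
Here $P<1$ for $-1\le a_1<1$, and $P=1$ at $a_1=1$. So $a_1$ increases to $1$ and $\phi$ decreases from $\pi$ to $0$. The product vanishes, and changes sign, exactly at $\phi=j\pi/2^L$ for $0<j<2^L$. These points bound $2^L$ intervals, on each of which the signs of the weights are constant.

Every sign pattern occurs: choose $a_L=\pm1/2$ and then successively $a_l=\pm\sqrt{(1+a_{l+1})/2}$. Hence each occurs on exactly one interval. For $\pi/2^L\le\phi\le\pi-\pi/2^L$ we have $2^L\sin\phi\ge2$, and for larger $\phi$ we have $P\le0$. Thus $P\le1/2$ before the last interval. The second initial condition is $\phi=\pi/2$, which gives the total variation of $a_L$. Finally, in any chain with non-zero $c_l$, the scalar $s$ of Equation \ref{red} is monotone and $P=\Phi'(s)$ has degree $2^L-1$. \eop

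The orthants are visited in Gray code order, like the vertices of the Klee--Minty cube \cite{klee}. No rescaling of time shortens this path.

\head{Gradient Descent Equations:} Under BP from $(0,-1,1,\ldots,1)$, we have $a_l^2=1+a_1^2$ for $l\ge2$, and $P=-a_1(1+a_1^2)^{(L-1)/2}$. Every weight moves monotonically by at most 1. Moreover $\dot P\ge1-P\ge0$, so $1-P\le e^{-t}$.

\subsection{Adding Width: Programming the Polynomial $\Phi$}

{\bf Derivation of the System:} Equation \ref{rec} offers one non-linear operation. It takes the squared norm of a whole layer and adds it to all the neurons of the next. We use three different scales to make this operation act on chosen neurons only.

Split each hidden layer, of size $N$, into a \emph{memory} block, an \emph{operand} block, and a \emph{scratch} block of size $J$. A \emph{program} with $R$ rounds is a list of matrices $(M_j,G_j,H_j)$ with entries in $[-2,2]$. Given $\gamma_1,\ldots,\gamma_R\in\R^J$, it acts on $x\in\R^{N_0}$ through the memory vectors
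\begin{equation}\label{prog}
\mu^0=(x,0),\qquad \mu^j=M_j\mu^{j-1}+\tfrac12H_j\gamma_j\,\|G_j\mu^{j-1}\|^2 .
\end{equation}
Write $\mu^R=(\mu',\mu_*)$, where $\mu_*$ is the last coordinate. The \emph{potential} of the program is
\[
F(x)=\tfrac12\|\mu'\|^2+\mu_* .
\]

\head{Lemma 1:} Fix a program, a box $\Omega\subset\{x_0=0\}$ containing $0$, scales $r_i$ that are powers of two, a tolerance $\zeta\in(0,1)$, and $S\ge\max(2,N,R,r_i,1/r_i)$. There is an even integer $p$, determined by and polynomial in $R$, $\log S$, and $\log(1/\zeta)$, with the following property. Let $\delta=2^{-p}$ and $L=(R+1)(2p+3)$. From the $r_i$ and the program, whose entries need only be known to within $\delta$, one can compute in polynomial time initial weights $W_1,\ldots,W_L$ with dyadic entries in $[-2,2]$.

For any channel, let $\gamma_j$ be the scratch block of $c_{j(2p+3)-p}$. Suppose that all $\|c_l\|\le S$ and that all $\|\mu^j(x)\|\le S$ on $\Omega$. Put $x_i=s_i/(\delta^2r_i)$ and measure time in units of $\delta^2$. Then, for as long as $x$ stays in $\Omega$, the weights stay in $[-3,3]$ and
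\begin{equation}\label{flow}
r_i^2\dot x_i=r_iT_i-\partial_iF(x)+\zeta_i\quad(i\ge1),\qquad
x_0=0,\qquad r_0P_0=\partial_0F(x)-\zeta_0,
\end{equation}
where all $|\zeta_i(t)|\le\zeta$.

\head{Proof:} The matrix $W_1$ copies input $i$ into memory with weight $\delta/r_i$, so that $W_1s$ has memory $\delta^3\mu^0$ and zero in the other blocks. Each round uses the layers in the following table. We write $(\mathsf m,\mathsf o,\mathsf z)$ for the three blocks, omit the index $j$, and let $q=(G\mu)^\top(G\mu)$. The last column is the intended value of $u_l$ after each stage, starting from $(\delta^3\mu,0,0)$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcll}
Stage & Layers & $W_l(\mathsf m,\mathsf o,\mathsf z)$ & Intended value\\ \hline
1. Load & 1 & $(\mathsf m,G\mathsf m,0)$ & $(\delta^3\mu,\ \delta^3G\mu,\ 0)$\\
2. Amplify & $p$ & $(\mathsf m,2\mathsf o,0)$ & $(\delta^3\mu,\ \delta^2G\mu,\ 0)$\\
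3. Write & 1 & $(\mathsf m,0,0)$ & $(\delta^3\mu,\ 0,\ \delta^4\gamma q/2)$\\
4. Amplify & $p$ & $(\mathsf m,0,2\mathsf z)$ & $(\delta^3\mu,\ 0,\ \delta^3\gamma q/2)$\\
5. Store & 1 & $(M\mathsf m+H\mathsf z,0,0)$ & $(\delta^3(M\mu+H\gamma q/2),\ 0,\ 0)$
\end{tabular}
\end{center}
After the last round, one layer multiplies the last memory coordinate by $\sqrt\delta$ and copies the rest of the memory. Then $2p$ layers double the memory. These layers send the other two blocks to zero. Finally, $W_L$ reads the last memory coordinate with weight $\sqrt\delta$.

We estimate $\Phi$ for complex $x$, reading squared norms in Equations \ref{rec} and \ref{prog} and in $F$ as sums of squares. Below, $C$ denotes absolute constants. Each round of Equation \ref{prog} is $S^C$-Lipschitz on the complex ball of radius $S+2$. So $\|\mu^j\|\le S+1$ on a complex neighborhood $\Omega'$ of $\Omega$ of radius $S^{-CR}$. Let $x\in\Omega'$.

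\step{One round.} In this paragraph $O(\cdot)$ hides a factor $(Sp)^C$. Suppose that a round starts from memory $\delta^3\mu$, with $\|\mu\|\le S+2$, and that the other blocks are $O(\delta^4)$. We check, layer by layer, that the incoming vector has norm at most $S^C\delta^2$ in stages 1--3 and at most $S^C\delta^3$ in stages 4--5. As long as these bounds hold, the quadratic term of Equation \ref{rec} adds $O(\delta^4)$ per layer in stages 1--3, and $O(\delta^6)$ per layer in stages 4--5. Consequently:
\begin{itemize}
\item the memory is within $O(\delta^4)$ of its intended value;
\item in stage 2, the operand has error $O(2^p\delta^4)=O(\delta^3)$;
\item the vector entering the write layer has $u^\top u=\delta^4q+O(\delta^5)$, so the scratch block becomes $\delta^4\gamma q/2+O(\delta^5)$;
\item in stage 4, the scratch block has error $O(2^p\delta^5)=O(\delta^4)$.
\end{itemize}
A block that $W_l$ sends to zero contains only the quadratic term of that layer. When $(Sp)^C\delta\le1$, these estimates give the norm bounds at the next layer, which closes the induction. Thus the round performs Equation \ref{prog} on $\mu$ with error $O(\delta)$, and leaves $O(\delta^4)$ in the other blocks. Rounding the program to within $\delta$ produces errors of the same orders.

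\step{The whole network.} From now on $O(\cdot)$ hides a factor $(Sp)^{CR}$. We choose $p$ so that $(Sp)^{CR}\sqrt\delta\le\zeta$ for a sufficiently large $C$. The quadratic term of the first layer is $O(\delta^4)$, since $s=O(\delta^2)$. By the Lipschitz bound and induction, the memory after round $j$ is $\delta^3(\mu^j+O(\delta))$, and so remains in the required ball. In the $k$-th of the final doubling layers, the quadratic term is $O(4^k\delta^6)$ and is subsequently amplified by at most $2^{2p-k}$. Hence
\[
u_{L-1}=\delta\,\big((\mu',\sqrt\delta\,\mu_*),0,0\big)+O(\delta^2),\qquad
\Phi=\delta^2\big(F(x)+O(\sqrt\delta)\big),
\]
where the second identity uses $c_L=1$. Cauchy's estimate on $\Omega'$ gives $|r_iP_i-\partial_iF|\le\zeta$ on $\Omega$. By Theorem 1, $\dot s_0=0$ and $\dot s_i=T_i-P_i$ for $i\ge1$, which yields Equation \ref{flow}. Also $A_l-W_l=c_lu_{l-1}^\top=O(\delta)$. \eop

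\subsection{Bounded Width and Two Examples: ${\cal A}[3,N,\ldots,N,1]$}

{\bf Derivation of the System:} We train on $(e_1,1)$ and $(e_2,0)$, so Equation \ref{flow} is planar. We take $r_0=r_1=1$, $r_2=\epsilon/\sqrt\Lambda$, and a potential of the form
\begin{equation}\label{planarF}
F=\tfrac12x_1^2+\epsilon^2U(x_1,x_2)+x_0x_2 .
\end{equation}
Then $P_0=x_2-\zeta_0$ and
\begin{equation}\label{planar}
\dot x_1=1-x_1-\epsilon^2\partial_1U+\zeta_1,\qquad
\dot x_2=\Lambda\,(-\partial_2U+\zeta_2/\epsilon^2).
\end{equation}
The variable $x_1$ will be a clock and $x_2$ a counter. Related encodings of formulas by scalar differential equations and by planar paths appear in \cite{kawamura,allender}.

\head{Theorem 3:} There is an absolute constant $N$ with the following property. Given $\Psi$, one can compute a depth $L$ polynomial in $n$. Given also any channel vectors $c_1,\ldots,c_{L-1}\in\{-1,1\}^N$, one can compute in polynomial time initial weights in $[-2,2]$ for which ${\cal A}[3,N,\ldots,N,1]$, trained on $(e_1,1)$ and $(e_2,0)$, decides $\Psi$. In particular, the prediction problem is PSPACE-hard for this fixed width and training set.

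\head{Proof:}
\step{The counter.} View $\Psi$ as a complete binary tree, with $Q_k$ at height $k$ and the values of $\psi$ at the leaves. Encode true and $\exists$ by $+1$, and false and $\forall$ by $-1$. Each node acts on an integer $z\in[-n-1,n+1]$ by a \emph{move}:
\begin{itemize}
\item A leaf of value $v$ sends $0$ to $v$ and fixes the other integers.
\item A node of height $k\ge1$ fixes $z$ if $|z|>k$. If $|z|\le k$, it sends $z$ to $(k+1)Q_k$ when $zQ_k>0$, and to $0$ otherwise.
\end{itemize}
Apply the moves in the order left subtree, root, right subtree. We claim that a subtree of height $k$ fixes every $z$ with $|z|>k$, and sends $0$ to an integer of absolute value at most $k+1$ whose sign is the value of the subtree. This holds for leaves, and the first assertion is immediate in general. For the second, if the left subtree has value $Q_k$, it determines the result. The root then produces $(k+1)Q_k$, which the right subtree fixes. Otherwise the root produces $0$ and the right subtree determines the result. This proves the claim.

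Number the nodes $j=1,\ldots,2^{n+1}-1$ in this order, and give $j=0$ the identity move. The height of node $j$ is its number of trailing zero bits. For a leaf, the other $n$ bits form its assignment. There are only $n+3$ different moves.

\step{Moves as vector fields.} Each move $\pi$ is non-decreasing and satisfies $\pi\circ\pi=\pi$. Let $f_\pi(z)=-\prod_\rho(z-\rho)$, where $\rho$ runs over the fixed points of $\pi$ and the half-integers $i+1/2$ with $\pi(i)\ne\pi(i+1)$. The two kinds of roots alternate, and the fixed points are the attracting ones. Thus $f_\pi$ points toward $\pi(i)$ along the whole segment from any point of $[i-1/4,i+1/4]$ to $\pi(i)$. On that segment, at distance at least $1/8$ from $\pi(i)$, we have $|f_\pi|\ge f_{\min}:=8^{-4n-5}$.

\step{Reading the clock.} Cut $[-1,2]$ into cells $0,\ldots,2^{n+1}-1$ at the points $j/2^{n+1}$, $0<j<2^{n+1}$. For an integer $q\ge n+3$, call $x_1$ \emph{good} if it is farther than $2^{-q}$ from all the cuts. We construct polynomials $\chi_\pi:[-1,2]\to[0,1]$ that, at good points, are within $2^{-q}$ of the indicator that the current cell has move $\pi$.

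The Newton--Schulz map $h(y)=(3y-y^3)/2$ is odd and maps $[0,1]$ to itself. It satisfies $h(y)\ge11y/8$ on $[0,1/2]$ and $1-h(y)\le3(1-y)/4$ on $[1/2,1]$. So an iterate $h_*$ of order $O(q')$ is within $2^{-q'}$ of the sign function for $2^{-q'}\le|y|\le1$. Define
\[
\sigma_i=\frac12+\frac12\,h_*\Big(\frac12\Big(x_1-2^{-i}-\sum_{j<i}2^{-j}\sigma_j\Big)\Big),\qquad i=1,\ldots,n+1 .
\]
These numbers lie in $[0,1]$. With $q'=2q$, induction shows that at good points they are within $2^{-q'}$ of the bits of the cell number. Now express each indicator through these bits, using products for conjunctions and $1-y$ for negations. This gives $\chi_\pi$, with error $O(n)2^{-q'}\le2^{-q}$. Set
\[
U(x_1,x_2)=-\sum_\pi\chi_\pi(x_1)\int_0^{x_2}f_\pi(z)\,dz,\qquad
\Omega=\{0\}\times[-1,2]\times[-n-2,n+2].
\]

The polynomial $U$ can be evaluated with ${\rm poly}(n,q)$ arithmetic operations and a constant number of registers. Indeed, computing $\sigma_i$ needs only a running sum. Each $\sigma_i$ is recomputed whenever it is used, sums and products are accumulated one term at a time, and the integrals are evaluated by Horner's rule. All intermediate values are at most $2^{{\rm poly}(n)}$ on $\Omega$. By the chain rule, $|\partial_1U|\le2^{{\rm poly}(n,q)}$ there.

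\step{The trajectory.} We choose $\Lambda$, $q$, $\epsilon$, and $\zeta\le1/8$ in this order. The last two are small enough that $|\dot x_1-(1-x_1)|\le2^{-n-4}$ on $\Omega$. The clock then moves at a speed between $2^{-n-4}$ and $2$ until it reaches $1-2^{-n-3}$, and afterwards remains in the good part of the last cell. It spends time at least $2^{-n-3}$ in the good part of every cell, and at most $2^{n+5-q}$ around each cut.

Let $\Lambda$ be a power of four with $(4n+8)/(\Lambda f_{\min})\le2^{-n-3}$. Take $q$ large enough, and later $\zeta/\epsilon^2$ small enough, that $x_2$ moves by at most $1/8$ around each cut and that $|\dot x_2/\Lambda-f_\pi(x_2)|\le f_{\min}/2$ in the good part of a cell with move $\pi$. Polynomial $q$ and parameters with polynomially many bits suffice.

If $x_2$ is within $1/4$ of $i$ when such a good part begins, it comes within $1/8$ of $\pi(i)$ and stays there until the good part ends. It is therefore within $1/4$ of $\pi(i)$ when the next one begins. By induction, $x$ stays in $\Omega$, and $x_2$ eventually remains within $1/8$ of the final value of the counter. So Equation \ref{planar} decides $\Psi$.

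\step{The program.} It remains to write Equation \ref{planarF} as the potential of a program of bounded width. Since $4ab=(a+b)^2-(a-b)^2$, its evaluation needs only affine operations and squares. For each register $a$, store $\tilde a=a-a|_{x=0}$. Affine operations become linear, and $a\leftarrow b^2$ becomes
\[
\tilde a\leftarrow\tilde b^2+2\,b|_{x=0}\,\tilde b .
\]
Use operand and scratch blocks of size one. Then $\gamma_j=\pm1$ is known, and an entry $2\gamma_j$ in $H_j$ produces $\tilde b^2$. Coefficients larger than 2 are obtained by repeated doubling in a spare register. The constants $b|_{x=0}$ can be computed to within $\delta$ in polynomial time, because each operation amplifies rounding errors by at most $2^{{\rm poly}(n)}$. At the end, put $F-F(0)=F$ in the last memory coordinate and erase the others. Lemma 1 applies with $S=2^{{\rm poly}(n)}$, and the limit of $P_0$ exists by Theorem 1. \eop

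\subsection{The Gaussian Channel: ${\cal A}[N_0,N,\ldots,N,1]$}

In Theorem 3, the initial weights are chosen with knowledge of the channel. One might hope that drawing the channel afterwards removes the difficulty, since every square in Equation \ref{prog} is then multiplied by an unknown number of mean zero. We use two facts to get around this. The squared norm of a long random vector is predictable, which provides quartic terms. And all the remaining couplings can be placed in a single quadratic form, whose random multiplier, when negative, only changes the units of length and time.

\head{Theorem 4:} Given $\Psi$, one can compute in polynomial time an architecture ${\cal A}[N_0,N,\ldots,N,1]$, targets $T_i\in\{0,1\}$, and initial weights in $[-2,2]$ with the following property. With probability at least $1-2^{-n}$ over a Gaussian channel, for RBP or SRBP:
\begin{enumerate}
\item the weights stay in $[-3,3]$ and converge to a point of zero training error;
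\item at $2^n$ successive times, $P_0$ is alternately at most $-1/2$ and at least $1/2$;
\item the network decides $\Psi$.
\end{enumerate}

Consequently, unless ${\rm PSPACE}={\rm BPP}$, no randomized polynomial-time algorithm predicts the limiting sign for all data and initial weights with probability $3/4$ over the channel, even if it is shown the channel. The second conclusion is unconditional.

The proof uses a noise-tolerant system in which each variable is driven only by itself and by earlier variables.

\head{Lemma 2:} Given $\Psi$, one can compute in polynomial time a lower triangular integer matrix $w$ of size $m=O(n)$, and powers of four $1\le\tau_2,\ldots,\tau_m\le2^{O(n)}$, with $w_{11}=1$, $w_{ii}\in\{0,1\}$, and $\sum_{j<i}|w_{ij}|\le3$, such that the following holds. Suppose that on $[0,t_*)$ we have $y(0)=0$, $|y_1|\le2$, $y_1(t)\ge1/2$ for $t\ge1$, and
\begin{equation}\label{cascade}
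\tau_i\dot y_i=(wy)_i-y_i^3+\xi_i(t)\qquad(i\ge2),
\end{equation}
where $\xi_i$ is continuous and $|\xi_i|\le0.01$ whenever $|y_i|\le2$. Then all $|y_i|\le2$. If $t_*=\infty$, then $y_m$ is alternately at most $-0.9$ and at least $0.9$ at $2^n$ successive times. Eventually it remains at least $0.9$ if $\Psi$ is true, and at most $-0.9$ if $\Psi$ is false.

\head{Proof:} See the Appendix. \eop

\head{Derivation of the System:} Let $\tilde w$ be $w$ with its zero diagonal entries replaced by $2^{-10}$, and let $G_{ij}=\epsilon^i\tilde w_{ij}/\sqrt{\tilde w_{ii}}$. For $z\in\R^m$,
\begin{equation}\label{tri}
\epsilon^{-2i}(G^\top Gz)_i=(\tilde wz)_i+\sum_{j>i}\epsilon^{2(j-i)}\frac{\tilde w_{ji}}{\tilde w_{jj}}(\tilde wz)_j .
\end{equation}
For small $\epsilon$, the symmetric coupling thus acts in one direction only. Rapidly decreasing symmetric weights are used for the same purpose in Hopfield networks \cite{sima}.

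We use $K=2n$ copies $x_k=(x_{k1},\ldots,x_{km})$ of the system and the test coordinate $x_0$, so $N_0=Km+1$. Let $4^a$ be the least power of four that is at least $2(Km+2)$. The width $N$ will be a large power of 16, and $J=2N/4^a$. There is then room for an operand block of size $m$, and for a separate memory slot of size $J$ for each pair $(k,i)$. The program has $R=Km+K+1$ rounds:
\begin{itemize}
\item For each $(k,i)$, load $x_{ki}$ and store $\frac12\epsilon^i2^a\gamma x_{ki}^2$ in its slot. Put $\kappa_{ki}=(N/J)\|\gamma\|^2$ for this round.
\item For each $k$, load $N^{1/4}Gx_k$ and add the first scratch coordinate to the last memory coordinate. Let $g_k$ be $\sqrt N$ times the first coordinate of $\gamma$ in this round.
\item In a last, linear round, replace $x_0$ by $x_0+\lambda X$, where $X=\sum_k8^{nk}x_{km}$, and erase all the $x_{ki}$.
\end{itemize}
None of these matrices depends on the channel. The potential is
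\[
F=\sum_{k=1}^K\Big[\frac14\sum_{i=1}^m\epsilon^{2i}\kappa_{ki}x_{ki}^4+\frac{g_k}2\|Gx_k\|^2\Big]+\frac12(x_0+\lambda X)^2 .
\]
Set $\tau_1=\beta^2$, $r_{ki}=\epsilon^{i+1}\sqrt{\tau_i}$, and $r_0=\lambda$. The targets are $T_{k1}=1$ and $T_{ki}=0$ for $i\ge2$. Let $\Omega=\{x_0=0,\ |x_{ki}|\le3\cdot2^n\}$. Dividing Equation \ref{flow} by $\epsilon^{2i}$ gives
\begin{equation}\label{copies}
\epsilon^2\tau_i\dot x_{ki}=\beta\,1_{\{i=1\}}-g_k(\tilde wx_k)_i-\kappa_{ki}x_{ki}^3+\zeta'_{ki},
\qquad |P_0-X|\le\zeta/\lambda .
\end{equation}
Here $\zeta'_{ki}$ collects the contributions of the sum in Equation \ref{tri}, of the term $\lambda^2X^2/2$, and of the error in Lemma 1.

\head{Proof of Theorem 4:} Call the channel \emph{regular} if $1/2\le\|c_l\|\le2$, $|\kappa_{ki}-1|\le2\cdot10^{-4}$, and $4^{-n}\le|g_k|\le4^n$ for all indices, and at least one $g_k$ is negative.

\step{The parameters.} Choose $\beta$ so that $\nu=2\cdot8^n\beta$ satisfies $K8^{nK}2^{n+13m}\nu\le0.1$. Then choose $\epsilon\le2^{-n}$, $\lambda\le8^{-nK}$, and $\zeta\le\lambda/10$, in this order, so that $|\zeta'_{ki}|\le\beta/2$ on $\Omega$ for every regular channel. All four can be powers of two with polynomial exponents. For regular channels, the memory vectors on $\Omega$ are bounded by $2^{{\rm poly}(n)}$, independently of $N$. Fix $S=2^{{\rm poly}(n)}\ge2^n$ bounding them, the $r_i^{\pm1}$, and $\|G^{-1}\|$.

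Lemma 1 now determines $p$ and $L$, both polynomial in $n$. Finally, take the least $N$ with $J\ge10^{10}nL^3$. Since $N$ is polynomial in $n$, for large $n$ we have $N\le S$ and the entries of the program lie in $[-2,2]$.

\step{The channel is regular with high probability.} Let $\hat c_l$ be independent ${\cal N}(0,{\rm Id}/N)$ vectors. We can write $c_l=\hat c_l$ for SRBP and $c_l=\|c_{l+1}\|\hat c_l$ for RBP. We use the standard bound $\Pr(|\chi_h^2/h-1|>\eta)\le2e^{-h\eta^2/8}$ for $0<\eta<1$. Except with probability $4^{-n}$, all the $\|\hat c_l\|^2$, and $N/J$ times the squared norms of all their scratch blocks, are within $10^{-4}/L$ of 1. Multiplying these estimates gives the conditions on $c_l$ and $\kappa_{ki}$.

On this event, the $g_k$ equal $K$ independent standard normal variables multiplied by factors in $[0.99,1.01]$. The conditions on the $g_k$ therefore add at most $(2K+1)4^{-n}$ to the probability of failure. The total is below $2^{-n}$.

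\step{The trajectory.} Fix a regular channel and follow $x$ until it first reaches the boundary of $\Omega$, if it ever does. In copy $k$, put $y=x_k/\sqrt{|g_k|}$ and use the time variable $|g_k|t/\epsilon^2$. Equation \ref{copies} becomes
\[
\tau_i\dot y_i=-{\rm sign}(g_k)(\tilde wy)_i-\kappa_{ki}y_i^3+\nu_i,\qquad |\nu_i|\le\nu,\quad \nu_1\ge8^{-n}\beta/2 .
\]

Suppose that $g_k>0$. Then $|y_i|\le2^{13i}\nu$, by induction on $i$. Indeed, at equality the restoring term $\tilde w_{ii}|y_i|$ is at least $8\cdot2^{13(i-1)}\nu$, while the earlier variables and $\nu_i$ contribute at most $4\cdot2^{13(i-1)}\nu$. The cubic term also points inward. By the choice of $\beta$, all such copies together contribute at most $0.1$ to $|X|$.

Suppose that $g_k<0$. For $0\le y_1\le1/2$ we have $\dot y_1\ge8^{-n}/(2\beta)\ge1$, and at $y_1=2$ we have $\dot y_1<0$. So $y_1$ satisfies the hypothesis of Lemma 2. For $i\ge2$ and $|y_i|\le2$, Equation \ref{cascade} holds with $|\xi_i|\le2^{-9}+16\cdot10^{-4}+\nu<0.01$. Thus Lemma 2 applies.

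In both cases $|x_{ki}|\le2^{n+1}$, so the boundary of $\Omega$ is never reached. Let $k$ be the largest index with $g_k<0$. Whenever this copy has $|y_m|\ge0.9$, its contribution to $X$ has magnitude at least $0.9\cdot2^{-n}8^{nk}$. All lower copies contribute at most $4\cdot4^{-n}8^{nk}$, and all higher copies at most $0.1$. At such times $P_0$ has the sign of $y_m$ and magnitude at least $1/2$. Lemma 2 gives conclusions 2 and 3. Lemma 1 and Theorem 1 give conclusion 1. \eop

\head{Gradient Descent Equations:} BP replaces $c_l$ by $(A_L\cdots A_{l+1})^\top$ in Equation \ref{rbp}. On the same networks, this removes the computation.

\head{Theorem 5:} From the data and initial weights of Theorem 4, BP converges to zero training error, and $|P_0|\le2^{-n}$ at all times. Its limit $P$ is therefore within $2^{-n}$ of the minimum-norm interpolant.

\head{Proof:} We use the usual lazy training argument (see \cite{lazy}), with $O(\cdot)$ as at the end of the proof of Lemma 1. Divide each of the final $2p$ doubling layers by 2. This extracts a factor $\delta^{-2}$ from $P$, and we refer to products of the resulting matrices as normalized.

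Under the initial weights, the operand feeds no other block, the scratch block is fed by no other block, and only the $x_{ki}$ are ever loaded. Hence $P=0$ initially, and a path through the network meets at most one amplification stage. A normalized product of consecutive initial matrices is therefore $O(\delta^{-1})$. It is $O(1)$ if it starts at layer 1, because $W_1=O(\delta)$. It is also $O(1)$ if it ends at layer $L$, because an amplified path to the output meets both weights $\sqrt\delta$.

These bounds persist under perturbations of size $O(\delta^2)$. Indeed, in the expansion of a perturbed product, $j$ perturbations can be placed in at most $L^j$ ways, and each multiplies the bound by $O(\delta)$. Thus the second derivative of $P$ with respect to the weights is $O(\delta^{-3})$ on a ball of radius $O(\delta^2)$ around the initial weights. Its Jacobian varies by $O(\delta^{-1})$ on this ball.

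Consider the write layer of the round that loads $N^{1/4}Gx_k$. Changing the weights from the operand to the first scratch neuron by a row vector $v$ changes $P_{ki}$ by $\delta^{-2}N^{1/4}(vG)_i/r_{ki}$, and does not affect the other copies. So the initial Jacobian ${\cal J}$ of the training outputs has smallest singular value at least $\sigma=\delta^{-2}/O(1)$. This singular value stays above $\sigma/2$ on the ball of radius $4\sqrt K/\sigma$. There, the residual vector $\rho$ satisfies
\[
\frac{d\|\rho\|}{dt}=-\frac{\|{\cal J}^\top\rho\|^2}{\|\rho\|}\le-\frac\sigma2\|\dot A\|\le-\frac{\sigma^2}4\|\rho\|,
\qquad\|\rho(0)\|=\sqrt K .
\]
The trajectory thus has length at most $2\sqrt K/\sigma=O(\delta^2)$, stays in the ball, and converges with $\rho\to0$.

The test input is never loaded, so its normalized hidden activities are initially $O(\delta)$. The normalized product $W_L\cdots W_2$ is also $O(\delta)$, since $W_2$ erases the scratch block. Hence the gradient of $P_0$ is $O(\delta^{-1})$ initially, and so throughout the ball. It follows that $|P_0|=O(\delta)\le2^{-n}$. \eop

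\section{Conclusion}

The chain theorem of \cite{bsl} says both that RBP converges and that its limit can be calculated. The first statement extends to all linear networks with one output. The second has no efficient extension unless PSPACE is tractable, even with bounded width and two examples, and drawing the channel at random does not restore one (Table \ref{tab}). In particular, under that assumption, the solution selected by RBP cannot in general be described by a regularized problem that is solvable in polynomial time.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
{\bf Width} & {\bf Examples} & {\bf Channel} & {\bf Lower bound}\\ \hline
1 & 1 & backward weights $1/4$ & all $2^L$ orthants visited\\ \hline
constant & 2 & any known $\pm1$ vectors & PSPACE-hard prediction\\ \hline
polynomial & polynomial & Gaussian, drawn last & PSPACE-hard prediction\\ \hline
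\end{tabular}
\caption{Theorems 2, 3, and 4. In each case RBP converges to zero training error.}
\label{tab}
\end{table}

These are worst-case results about the differential equations. In Theorems 3 and 4, products of consecutive layers are exponentially ill-conditioned and the computation is carried by exponentially small weight changes. We make no claim for random initial weights, or for discrete updates with a moderate learning rate. The complexity of the limit also remains open for chains and for networks of bounded depth.

\section*{Appendix: Proof of Lemma 2}

We build an asynchronous circuit from versions of standard components: majority gates, Muller C-elements, and Schmitt triggers. Write $I_i=\sum_{j<i}w_{ij}y_j$ for the drive of unit $i$. A unit is a \emph{follower} if $w_{ii}=0$ and \emph{bistable} if $w_{ii}=1$. Time constants equal 1 unless stated otherwise. Checking the sign of $\dot y_i$ at the boundary shows that $|I_i|\le3.3$ keeps $|y_i|\le2$. For a follower, $|I_i|\le2$ keeps $|y_i|\le1.3$, and $|I_i|\le1.3$ keeps $|y_i|\le1.1$. Applied in order to the units below, these facts give $|y_i|\le2$ throughout. We now assume $t_*=\infty$, and let $d=2000$.

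\step{Signals.} A follower with time constant 1 and drive at least $a^3+0.02$, where $0<a\le1$, has $\dot y\ge0.01$ while $y\le a$. It reaches $a$ within time 300 and stays at least $a$ for as long as the drive does not fall below that value.

To \emph{restore} a unit, append four followers in series, each driven by its predecessor. The last one is called a \emph{signal}. It always lies in $[-1.1,1.1]$, and is \emph{high} when at least $0.9$ and \emph{low} when at most $-0.9$. If the original unit is at least $0.1$ on an interval, the four followers successively reach $0.4$, $0.7$, $0.85$, and $0.9$. So the signal is high on that interval after a delay of at most 1200. The same holds with signs reversed, as do the statements below on gates and latches. A signal is negated by changing the sign of a weight. Let $\mathbf 1$ be the signal obtained by restoring $y_1$. It is high for $t\ge d$.

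\step{Gates.} The signal ${\rm maj}(\cdot,\cdot,\cdot)$ is a restored follower driven by the sum of three signals. If at each time of an interval two of them are high, the drive is at least $0.7$. The output is then high on that interval after a delay of at most $d$. Taking $\pm\mathbf 1$ as one input gives OR and AND.

\step{Latches.} A latch is a restored bistable unit driven by the sum of two signals. Suppose that both are high on $[t,t+d]$, and that at each time in $[t,\omega)$ at least one is high. Then the output is high on $[t+d,\omega)$. Indeed, $y-y^3\ge-0.39$ for $y\le1$, so a drive of $1.8$ brings $y$ to $1/2$ within time 2. Afterwards the drive is at least $-0.2$, and $\dot y\ge0.375-0.21>0$ at $y=1/2$.

\step{Delays.} A delay with input signal $E$ and parameter $D\ge10^6$ consists of a follower $y$ with drive $E$ and time constant $D$, and a bistable unit $z$ with drive $2y-\mathbf 1$. Its output is $z$, restored. It has two properties.
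\begin{enumerate}
\item[(i)] If $E$ is low on $[a-2D,t]$, then $y\le0$ on $[a,t]$.
\item[(ii)] Let $0\le a\le t$ and $\omega>t+13D$. Suppose that $y\le0$ on $[a,t]$ and that $E$ is high on $[t+2d,\omega)$. Then, for some $t'\in[t+D/25,t+13D]$, the output is low on $[a+2d,t']$ and high on $[t'+d,\omega)$.
\end{enumerate}
For (i), note that $y\le1.1$ and that $D\dot y\le-0.89$ while $y\ge0$.

For (ii), the bound $D|\dot y|\le2.5$ gives $y\le0.1$ on $[a,t+D/25]$. On this interval, from time $a+d$, the drive of $z$ is at most $-0.7$. Hence $\dot z\le-0.3$ while $z\ge-1/2$, and $z\le-1/2$ by time $a+d+10$. It remains so while $y\le0.63$, because at $z=-1/2$ we then have $\dot z\le-0.375+0.36+0.01<0$.

After time $t+2d$, we have $D\dot y\ge0.16$ whenever $y\le0.9$. So $y$ crosses levels below $0.9$ only upward, and reaches $0.8$ by time $t+12D$. From then on, $\dot z\ge0.1$ while $z\le0.1$. Let $t'$ be the first time after $a+d+10$ at which $z=-0.1$. It lies in the stated range. From $t'$ on we have $y\ge0.63$, so the drive of $z$ is at least $0.16$ and $\dot z\ge0.05$ for $|z|\le0.1$. Therefore $z\ge0.1$ on $[t'+4,\omega)$. Restoring $z$ proves (ii).

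\step{The circuit.} Let $v_0$ be the output of a circuit of $O(n)$ gates that computes $\psi$ from signals $b_1,\ldots,b_n$, with high meaning true. Let $D_0$ be the least power of four exceeding both $10^6$ and $d$ times two plus the number of these gates, that is, $d(\#\text{gates}+2)$. Put $D_k=4096^kD_0$.

Level $k$ receives an enabling signal $E_k$ and passes it through four delays in series, each with parameter $D_k$. Call their outputs $o_1,\ldots,o_4$. Define
\[
b_k=o_3,\qquad E_{k-1}={\rm maj}(o_1,-o_3,o_4).
\]
Let $\ell_k$ be a latch with inputs ${\rm maj}(v_{k-1},o_2,\mathbf 1)$ and ${\rm maj}(v_{k-1},-o_2,-\mathbf 1)$. Let $v_k$ be the OR of $\ell_k$ and $v_{k-1}$ if $Q_k$ is $\exists$, and their AND otherwise. We list the delays and enabling signals for $k=n,\ldots,1$, then the circuit for $\psi$, and then the latches and $v_k$ for $k=1,\ldots,n$. In this order, $w$ is triangular.

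\step{Claim.} Let $t\ge20D_k$ and $t+60D_k<\omega\le\infty$. Suppose that $E_k$ is low on $[t-20D_k,t]$. Suppose also that on $[t+2d,\omega)$ it is high and $b_{k+1},\ldots,b_n$ hold fixed truth values. Then $v_k$ holds the corresponding value of $Q_kb_k\cdots Q_1b_1\psi$ on $[t+60D_k,\omega)$. If $k\ge1$, then $b_1$ is alternately low and high on $2^k$ successive subintervals of $[t,t+60D_k]$, each of length $D_0$.

For $k=0$, this follows from the choice of $D_0$. Let $k\ge1$, and write $D=D_k$ and $D'=D_{k-1}$. Applying (i) and (ii) four times gives times $t=t_0<t_1<\cdots<t_4$ with
\[
163D'\le t_j-t_{j-1}\le13D,
\]
such that $o_j$ is low on $[t-8D,t_j]$ and high on $[t_j+d,\omega)$. Hence $E_{k-1}$ is low on $[t-7D,t_1]$, high on $[t_1+2d,t_3]$, low on $[t_3+2d,t_4]$, and high on $[t_4+2d,\omega)$. The bit $b_k$ is low during the first high period and high during the second.

By induction, $v_{k-1}$ holds the value for $b_k=\text{false}$ on $[t_1+60D',t_3)$, and the value for $b_k=\text{true}$ on $[t_4+60D',\omega)$. Both inputs of the latch hold the first value on $[t_1+61D',t_2]$. If this value is high, the first input stays high until $\omega$, because $v_{k-1}$ is high until $t_3$ and $o_2$ is high from $t_2+d<t_3$. If it is low, the second input stays low for the same reason. So $\ell_k$ keeps the first value, and $v_k$ is correct from time $t_4+61D'\le t+60D$.

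For $k=1$, the signal $b_1=o_3$ is low and then high, as required. For $k>1$, each of the two uses of the induction hypothesis supplies $2^{k-1}$ alternating intervals. This proves the claim.

\step{Starting and reading the circuit.} Let $E_n$ be the output of a delay with input $\mathbf 1$ and parameter $D_{n+1}$. Property (ii), with $a=t=0$, shows that the claim applies at level $n$ with $\omega=\infty$, from a time between $163D_n$ and $13D_{n+1}$. Thus, by time $14D_{n+1}$, the alternations of $b_1$ have taken place and $v_n$ permanently holds the value of $\Psi$.

Let $Z$ be the output of another delay with input $\mathbf 1$ and parameter $D_{n+2}$. It is low on $[2d,163D_{n+1}]$ and eventually stays high. The last unit $y_m$ is the signal $(\neg Z\wedge b_1)\vee(Z\wedge v_n)$. Its two layers of gates respond within time $2d<D_0$, so it reproduces the $2^n$ alternating values of $b_1$ and then the value of $\Psi$. The circuit has $O(n)$ units, and its weights and time constants satisfy the stated bounds. \eop

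\end{document}
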